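# Least-Squares Approximation between Non-touching Bounds: An Exact Replacement for the Chebyshev Hypothesis

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the problem

$$\underset{h\in H}{\text{minimize}}\int_{A_2}w(f-h)^2\quad\text{subject to}\quad v(t)\le h(t)\le u(t)\ \text{ for all } t \text{ in } A_1,$$

where $H$ is a linear space of functions, $A_1$ is a compact metric space, $v<u$, and at least one member of $H$ obeys the constraints. Levasseur and Lewis [9, Theorem 2] treated the case in which $A_1$ is a set of real numbers and $H$ is spanned by a complete Chebyshev system of $n$ functions. They characterized the solution by multipliers at no more than $n$ points where it touches a bound. Related characterizations are due to Gehner [7] and to Evans and Cantoni [5].

For a general space $H$, multipliers are known to exist under *Slater's condition*, which asks for an $h$ in $H$ with $v<h<u$ throughout $A_1$; see [2]. For a single system of constraints, their existence for every objective is expressed by the strong conical hull intersection property or the basic constraint qualification. See Deutsch, Li and Ward [4], Li, Nahak and Singer [12], Fang, Li and Ng [6], and, for complex restricted ranges, Li and Ng [10]. These conditions must be checked for each pair of bounds. The hypothesis of [9] involves only the space, and it gives multipliers even when Slater's condition fails.

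Our main result determines all spaces for which this happens. We allow $H$ to be any closed subspace of $L_2$, of finite or infinite dimension, that maps boundedly into $C(A_1)$. We prove that one condition on $H$, called (S) below, is necessary and sufficient for a multiplier measure to exist for every $f$ and all consistent bounds $v<u$. Under (S) we also bound the multiplier in terms of the error and the distance between the upper and lower contact sets, uniformly over all the data. When (S) fails, there is a counterexample with $f\in H$ and Lipschitz bounds. The theorem extends to $L_p$, $1<p<\infty$. Bounds that touch each other are not considered.

If $H$ has finite dimension $r\ge1$ on $A_1$, then $r$ contact points suffice, and (S) says that the zero set of the $r\times r$ collocation determinant is *open* among tuples of distinct points. The Chebyshev condition says that this set is empty. For connected $A_1$ we find, in any dimension, that multipliers always exist only in two cases: $H$ is a finite-dimensional Chebyshev space on $A_1$, or Slater's condition is automatic. Disconnected sets, such as the bands in a filter design problem, admit further spaces, including splines with knots in the gaps.

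In finite dimensions (S) turns out to be equivalent to a condition that W. Li [11] found for a different problem, the lower semicontinuity of best uniform approximation. Its determinant form resembles Janin's constant rank condition [8], but here the constraint points vary instead of the unknown.

## 2. The Characterization Theorem

We begin with the hypotheses and the existence of a solution. Seven lemmas then lead to the characterization. The first three hypotheses describe the space, and the other three describe the data. All functions and measures are real.

$\mathrm H_1$: $A_1$ is a nonempty compact metric space with metric $d$, and $A_2$ is a measure space.

$\mathrm H_2$: $w$ is a strictly positive measurable function on $A_2$. The norm and inner product of $L_2(A_2,w)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

$\mathrm H_3$: $H$ is a closed subspace of $L_2(A_2,w)$, equipped with a bounded linear map into $C(A_1)$. We write $h(t)$ for the value at $t\in A_1$ of the image of $h$, and fix $\kappa>0$ with $|h(t)|\le\kappa\|h\|$.

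$\mathrm H_4$: $f\in L_2(A_2,w)$.

$\mathrm H_5$: $v:A_1\to[-\infty,\infty)$ is upper semicontinuous, $u:A_1\to(-\infty,\infty]$ is lower semicontinuous, and $v<u$ on $A_1$.

$\mathrm H_6$: The set $F=\{h\in H: v\le h\le u\text{ on }A_1\}$ is nonempty.

We assume $\mathrm H_1$–$\mathrm H_3$ throughout. As in [9], $R_B$ denotes the problem with the constraints imposed only on $B\subseteq A_1$.

**Theorem 1.** *Under $\mathrm H_1$–$\mathrm H_6$, the problem $R_{A_1}$ has exactly one solution. It is the element $h^*$ of $F$ for which $\langle f-h^*,h-h^*\rangle\le0$ for all $h\in F$.*

This is the projection theorem for the closed convex set $F$.

For a finite signed Borel measure $\mu$ on $A_1$, let $\|\mu\|$ be its total variation. Define functionals in $H^*$ by

$$e_t(h)=h(t),\qquad e_\mu(h)=\int h\,d\mu .$$

The map $t\mapsto e_t$ is weakly continuous. For $S\subseteq A_1$ put

$$L(S)=\operatorname{span}\{e_t:t\in S\},\qquad H_S=\{h\in H:h=0\text{ on }S\}.$$

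A set of points is *independent* if the corresponding $e_t$ are linearly independent. A *circuit* is a minimal dependent set.

A *relation* is a nonzero measure $\mu$ with $e_\mu=0$ whose positive and negative parts have disjoint (closed) supports. A closed set $S$ is *stable* if $L(S)$ is finite dimensional and $e_t\in L(S)$ for all $t$ in some neighborhood of $S$ in $A_1$. The condition that replaces the Chebyshev hypothesis is

> **(S)** The support of every relation is stable.

Condition (S) is trivial when $A_1$ is finite. It also holds when $H|_{A_1}$ is a Chebyshev space, that is, when it has finite dimension $r$ and any $r$ distinct points are independent. In that case the support $S$ of a relation has more than $r$ points, so $L(S)=L(A_1)$.

A *signed set* is a union $K=K^+\cup K^-$ of two specified disjoint closed subsets of $A_1$, with the sign function $\varepsilon=\pm1$ on $K^\pm$. Closed subsets inherit the signs. Let $M(K)$ consist of the measures $\mu$ carried by $K$ with $\varepsilon\mu\ge0$, and put

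$$G(K)=\{e_\mu:\mu\in M(K)\}.$$

On $M(K)$ we have $\|\mu\|=\int\varepsilon\,d\mu$, so its elements of norm one form a weak\* compact convex set. A *relation on $K$* is a relation belonging to $M(K)$. The support $S$ of a relation $\mu$ is naturally a signed set. Since $\int\varepsilon h\,d|\mu|=0$ for $h\in H$,

$$\varepsilon h\le0\text{ on }S\quad\Longrightarrow\quad h\in H_S. \tag{2.1}$$

For $h^*\in F$, the *contact set* $K(h^*)$ is the signed set with $K^+=\{h^*=u\}$ and $K^-=\{h^*=v\}$. The *normal cone* is

$$N(h^*)=\{\xi\in H^*:\xi(h-h^*)\le0\text{ for all }h\in F\}.$$

Clearly $G(K(h^*))\subseteq N(h^*)$. Lemmas 1–4 show that (S) gives equality, and Lemmas 5–7 give the converse. They do not use the inner product, and they hold for any reflexive Banach space $H$ mapped boundedly into $C(A_1)$.

**Lemma 1.** *Let $K$ be a signed set with $\dim L(K)<\infty$, and let $\mu\in M(K)$. Then $e_\mu=e_\nu$ for some $\nu\in M(K)$ carried by a finite subset of $\operatorname{supp}\mu$. We may require either that $\|\nu\|=\|\mu\|$ or that $\operatorname{supp}\nu$ be independent.*

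*Proof.* For $\mu\ne0$, the barycenter $e_\mu/\|\mu\|$ lies in the convex hull of the compact set $\{\varepsilon(t)e_t:t\in\operatorname{supp}\mu\}$. This gives the first form. The second follows from Carathéodory's theorem for cones [13, Section 17]: a nonnegative combination of vectors is a nonnegative combination of linearly independent ones among them. ∎

The next lemma is in the spirit of facial reduction [3]. Stability allows the reduction to end after one step.

**Lemma 2.** *Suppose that every relation on the signed set $K$ has stable support. Then there are a finite-dimensional subspace $L\subseteq G(K)$, an open set $U\subseteq A_1$ and $g\in H$ such that*

$$e_t\in L\ \text{ and }\ g(t)=0\ \text{ for }t\in U,\qquad \varepsilon g\ge1\ \text{ on }K\setminus U .$$

*If there is no relation on $K$, we may take $U=\varnothing$.*

*Proof.* If there is no relation on $K$, put $L=\{0\}$ and $U=\varnothing$. Otherwise the numbers $\dim L(\operatorname{supp}\mu)$ are bounded as $\mu$ ranges over the relations on $K$. Indeed, for any sequence of such relations, $\sum2^{-j}\mu_j/\|\mu_j\|$ is a relation on $K$ whose support contains all their supports.

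Choose $\mu_0$ for which this dimension is largest. Put $L=L(\operatorname{supp}\mu_0)$, and let $U$ be the interior of $\{t\in A_1:e_t\in L\}$. For any relation $\mu$ on $K$, maximality gives $L(\operatorname{supp}(\mu+\mu_0))=L$. Stability then gives $\operatorname{supp}\mu\subseteq U$.

The convex cone generated by the $\varepsilon(t)e_t$, $t\in\operatorname{supp}\mu_0$, is all of $L$. Otherwise a nonzero linear functional on $L$ would be nonpositive on it. Such a functional is induced by an element of $H$, and this contradicts (2.1). Thus $L\subseteq G(K)$.

If $K\subseteq U$, take $g=0$. If not, consider the weakly compact convex set

$$D=\{e_\nu:\nu\in M(K\setminus U),\ \|\nu\|=1\}.$$

If some $e_\nu\in D$ belonged to $L$, then $-e_\nu=e_{\nu'}$ with $\nu'\in M(K)$, and $\nu+\nu'$ would be a relation on $K$ whose support is not contained in $U$. Hence $D\cap L=\varnothing$. By separation there is a $g\in H$ with $\xi(g)=0$ for $\xi\in L$ and $\xi(g)\ge1$ for $\xi\in D$. ∎

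**Lemma 3.** *Suppose that every relation on $K$ has stable support. There is a constant $C_K$ such that each $\mu\in M(K)$ admits a $\nu\in M(K)$ with*

$$e_\nu=e_\mu,\qquad\operatorname{supp}\nu\subseteq\operatorname{supp}\mu,\qquad\|\nu\|\le C_K\|e_\mu\|.$$

*In particular, $G(K)$ is closed.*

*Proof.* Take $L,U,g$ from Lemma 2. The set $K\cap U=\{t\in K:g(t)=0\}$ is closed. Let $\mu_1$ and $\mu_2$ be the restrictions of $\mu$ to $K\cap U$ and $K\setminus U$. Then

$$\|\mu_2\|\le e_\mu(g)\le\|g\|\,\|e_\mu\|,\qquad\|e_{\mu_1}\|\le(1+\kappa\|g\|)\|e_\mu\|.$$

By Lemma 1 we may replace $\mu_1$ by a measure with independent support. It therefore suffices to find $c$ such that $\|\nu\|\le c\|e_\nu\|$ for every $\nu\in M(K\cap U)$ with independent support. We adapt the argument with coalescing points in [9].

If there is no such $c$, there are such measures $\nu_j$ with $\|\nu_j\|=1$ and $e_{\nu_j}\to0$. Pass to a subsequence along which each support consists of the same number $k\le\dim L$ of points, and both the points and their masses converge. The limit measure has norm one, because $K^+$ and $K^-$ are disjoint and closed. It is thus a relation on $K$.

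Let its support $S$ have $q$ points, so that $\dim L(S)<q$. For large $j$, the support of $\nu_j$ contains $q$ distinct points, one near each point of $S$. By stability their evaluations all lie in $L(S)$, contrary to independence.

The closedness of $G(K)$ follows from the bound and weak\* compactness. ∎

**Lemma 4.** *Assume $\mathrm H_5$ and let $h^*\in F$. If every relation on $K=K(h^*)$ has stable support, then $N(h^*)=G(K)$.*

*Proof.* Let $\xi\notin G(K)$. Since $G(K)$ is a closed convex cone and $H$ is reflexive, there is an $h\in H$ with $\xi(h)>0$ and $\zeta(h)\le0$ for all $\zeta\in G(K)$. In particular $\varepsilon h\le0$ on $K$. Take $L,U,g$ from Lemma 2. The subspace $L\subseteq G(K)$ annihilates $h$, so $h=0$ on $U$.

Put $z=h-\theta g$, with $\theta>0$ so small that $\xi(z)>0$. Then $z=0$ on $U$ and $\varepsilon z<0$ on $K\setminus U$. Hence $z\le0$ on the open neighborhood $U\cup\{z<0\}$ of $K^+$. On the compact complement of this neighborhood, the lower semicontinuous function $u-h^*$ has a positive lower bound. Therefore $h^*+\lambda z\le u$ on $A_1$ for small $\lambda>0$. In the same way $h^*+\lambda z\ge v$. It follows that $\xi\notin N(h^*)$. ∎

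For the converse we start from the following property.

> **(Q)** $N(0)=G(K(0))$ whenever $v$ and $u$ are finite Lipschitz functions with $v\le0\le u$ and $v<u$.

Every signed set $K$ is the contact set of $0$ for such a pair, namely

$$u_K(t)=d(t,K^+),\qquad v_K(t)=-d(t,K^-),$$

with the convention $d(t,\varnothing)=1$. We shall use two theorems of Bessaga and Pełczyński [1].

- If a Banach space $Y$ contains no copy of $c_0$, in particular if it is reflexive, and if $\sum|\xi(y_j)|<\infty$ for every $\xi\in Y^*$, then $\sum y_j$ converges.
- Every weakly null sequence of unit vectors in a Banach space has a basic subsequence. Such a subsequence has continuous biorthogonal functionals.

**Lemma 5.** *Assume (Q). If there is a relation on the signed set $K$, then there is a finitely supported relation on $K$.*

*Proof.* Consider the closed subsets of $K$ on which there is a relation. By weak\* compactness of the relations of norm one, the intersection of a chain of such sets is again such a set. Zorn's lemma gives a minimal one, $S$, and $S$ is the support of a relation on $K$.

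For the bounds $v_S,u_S$, (2.1) gives $F\subseteq H_S$. By (Q),

$$H_S^\perp\subseteq N(0)=G(S)\subseteq H_S^\perp .$$

Thus $G(S)=Y^*$, where $Y=H/H_S$. The set $B=\{e_\nu:\nu\in M(S),\ \|\nu\|\le1\}$ is closed and convex, and $B\cap(-B)$ is absorbing in $Y^*$. By Baire's theorem, $B$ contains a ball of some radius $c>0$ about $0$ in $Y^*$. Consequently

$$c\,\|h\|_Y\le\max\Big\{0,\ \max_S\varepsilon h\Big\}\qquad(h\in H), \tag{2.2}$$

where $\|h\|_Y$ is the quotient norm. Also $|h(t)|\le\kappa\|h\|_Y$ for $t\in S$.

Suppose that $S$ is infinite. It then contains pairwise disjoint, nonempty, relatively open sets $V_1,V_2,\dots$. By minimality there is no relation on $S\setminus V_j$. Lemma 2 therefore gives $g_j\in H$ with $\varepsilon g_j<0$ on $S\setminus V_j$, and we normalize it so that $\|g_j\|_Y=1$. At each point of $S$ at most one of the functions $\varepsilon g_j$ is positive. By (2.2),

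$$\Big\|\sum_{j\in J}g_j\Big\|_Y\le\kappa/c\qquad\text{for every finite set }J.$$

It follows that $\sum|\xi(g_j)|<\infty$ for all $\xi\in Y^*$. Since $Y$ is reflexive, $\sum g_j$ converges in $Y$. This is impossible, because its terms have norm one. ∎

**Lemma 6.** *Assume (Q). Then every finitely supported relation has stable support.*

*Proof.* Suppose that the finite support $S$ of a relation is not stable. There are distinct points $s_j\notin S$, converging to some $t_0\in S$, with $e_{s_j}\notin L(S)=H_S^\perp$. After changing the sign of the relation if necessary, we have $t_0\in S^+$. Write

$$e_{s_j}|_{H_S}=a_j\eta_j,\qquad0<a_j\le\kappa,\quad\eta_j\in H_S^*,\quad\|\eta_j\|=1. \tag{2.3}$$

By reflexivity we may assume that $\eta_j\to\eta$ weakly.

*Case 1: $\eta\ne0$.* Take $v=v_S$ and

$$u(t)=\min\Big\{u_S(t),\ \inf_j\big(a_j/j+d(t,s_j)\big)\Big\}.$$

This function is Lipschitz and vanishes exactly on $S^+$, so $K(0)=S$. If $h\in F$, then $h\in H_S$ by (2.1), and

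$$a_j\eta_j(h)=h(s_j)\le a_j/j .$$

Hence $\eta(h)\le0$, and any continuous linear extension of $\eta$ to $H$ belongs to $N(0)$. It does not belong to $G(S)$, whose elements vanish on $H_S$. This contradicts (Q).

*Case 2: $\eta=0$.* Pass to a basic subsequence. By the Hahn–Banach theorem and reflexivity, there are $b_j\in H_S$ with $\eta_i(b_j)=\delta_{ij}$. By Mazur's theorem, there are convex combinations $y_1,y_2,\dots$ of successive disjoint finite blocks of the $\eta_j$ with $\|y_m\|\le2^{-m}$. Let $c_j\ge0$ be the coefficient of $\eta_j$ in its block, with $c_j=0$ outside the blocks, and put $y=\sum y_m$. Then

$$y(b_j)=c_j,\qquad\sum c_j=\infty .$$

Let $K^+=S^+\cup\{s_1,s_2,\dots\}$ and $K^-=S^-$, and use the bounds $v_K,u_K$. Every $h\in F$ lies in $H_S$ and satisfies $\eta_j(h)\le0$ for all $j$. So a continuous linear extension of $y$ to $H$ belongs to $N(0)$. By (Q) it equals $e_\nu$ for some $\nu\in M(K)$. Evaluation at $b_j$ gives

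$$c_j=a_j\nu(\{s_j\})\le\kappa\,\nu(\{s_j\}).$$

This contradicts the finiteness of $\nu$. ∎

**Lemma 7.** *Let $K$ be a signed set. Suppose that the support of each relation on $K$ contains a finite stable set which is itself the support of a relation on $K$. Then every relation on $K$ has stable support.*

*Proof.* The hypothesis passes to closed subsets of $K$. We may therefore assume that $K$ is the support of a relation on $K$, and prove that $K$ is stable. Let $R$ be the weak\* compact convex set of relations on $K$ of norm one.

Fix $\mu\in R$, and choose $S=\{t_1,\dots,t_q\}\subseteq\operatorname{supp}\mu$ as in the hypothesis. Put $x_i=\varepsilon(t_i)e_{t_i}$. There is a $\rho>0$ such that

$$y_i\in L(S),\ \ \|y_i-x_i\|\le\rho\ \ (1\le i\le q)\quad\Longrightarrow\quad0\in\operatorname{conv}\{y_1,\dots,y_q\}. \tag{2.4}$$

Otherwise, separation and a passage to the limit would give a nonzero functional on $L(S)$ that is nonnegative at every $x_i$. This cannot happen, since the $x_i$ span $L(S)$ and some strictly positive combination of them is zero.

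Choose disjoint closed neighborhoods $V_i$ of $t_i$ in $K$ that lie in the interior of $\{t\in A_1:e_t\in L(S)\}$ and on which $\|\varepsilon(t)e_t-x_i\|\le\rho$. This is possible because $S$ is stable and the weak and norm topologies agree on $L(S)$. Let $O_\mu$ be the set of $\nu\in R$ for which $|\nu|$ gives positive mass to the relative interior of every $V_i$. It is an open neighborhood of $\mu$ in $R$.

For $\nu\in O_\mu$ put $\nu_i=\nu|_{V_i}/|\nu|(V_i)$. The vectors $y_i=e_{\nu_i}$ satisfy the hypothesis of (2.4), so some convex combination $\nu'$ of the $\nu_i$ belongs to $R$. For small $\theta>0$, the measure $(\nu-\theta\nu')/(1-\theta)$ also belongs to $R$. If $\nu$ is an extreme point of $R$, it follows that $\nu=\nu'$. Thus every extreme point in $O_\mu$ is carried by $\bigcup V_i$.

Finitely many of the sets $O_\mu$ cover $R$. Let $E$ be the union of all the corresponding $V_i$, and let $L_0$ be the sum of the corresponding spaces $L(S)$. Every extreme point of $R$ is carried by the closed set $E$. By the Krein–Milman theorem, so is every element of $R$. Hence $K\subseteq E$, and $K$ lies in the interior of $\{t:e_t\in L_0\}$. Since $L_0$ is a finite-dimensional subspace of $L(K)$, the set $K$ is stable. ∎

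The two halves can now be combined.

**Theorem 2 (Characterization).** *Assume $\mathrm H_1$–$\mathrm H_3$. The following statements are equivalent.*

**(A)** *Condition (S) holds.*

**(B)** *For all $f,v,u$ satisfying $\mathrm H_4$–$\mathrm H_6$, an element $h^*\in H$ solves $R_{A_1}$ if and only if*

(a) *$v\le h^*\le u$ on $A_1$, and*

(b) *there is a finite signed measure $\sigma$ on $A_1$ such that*

  (i) *$\sigma^+$ is carried by $\{h^*=u\}$ and $\sigma^-$ by $\{h^*=v\}$;*

  (ii) *for every $h\in H$,*

$$\int_{A_2}w(f-h^*)h=\int_{A_1}h\,d\sigma. \tag{2.5}$$

**(C)** *The solution of $R_{A_1}$ satisfies* (b) *whenever $f\in H$ and $v,u$ are finite Lipschitz functions satisfying $\mathrm H_5$ and $\mathrm H_6$.*

*If these statements hold, there are constants $C(\delta)$, $\delta>0$, independent of $f,v,u$, with the following property. Whenever the upper and lower contact sets of the solution are at distance at least $\delta$, or one of them is empty, $\sigma$ can be chosen so that*

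$$\|\sigma\|\le C(\delta)\,\|f-h^*\|. \tag{2.6}$$

*If $r=\dim H|_{A_1}$ is finite, this $\sigma$ can also be chosen with at most $r$ points in its support.*

*Proof.* (A) ⇒ (B). By Theorem 1, an element $h^*\in F$ is the solution exactly when the functional $\xi=\langle f-h^*,\cdot\rangle$ belongs to $N(h^*)$. By Lemma 4 this means $\xi\in G(K(h^*))$, which is (b).

(B) ⇒ (C) is immediate.

(C) ⇒ (A). Let $v,u$ be as in (Q), and let $\xi\in N(0)$. Write $\xi=\langle f,\cdot\rangle$ with $f\in H$. The solution for this $f$ is $0$, so (C) gives $\xi\in G(K(0))$. Thus (Q) holds. By Lemmas 5 and 6, every signed set satisfies the hypothesis of Lemma 7, and (S) follows.

It remains to prove the last two assertions. Fix a finite cover of $A_1$ by closed sets of diameter at most $\delta/3$. Let $K=K(h^*)$, and let $\widetilde K^\pm$ be the union of the members of the cover that meet $K^\pm$. These two unions are disjoint, so $\widetilde K$ is a signed set containing $K$. Only finitely many signed sets can be formed from the cover. Let $C(\delta)$ be the largest of their constants in Lemma 3.

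Start with any $\sigma$ satisfying (b). If $r<\infty$, first reduce its support to at most $r$ points by Lemma 1. Then apply Lemma 3 on $\widetilde K$. This preserves (b) and does not enlarge the support. It gives (2.6), because $\|e_\sigma\|\le\|f-h^*\|$. ∎

For a Chebyshev space, Theorem 2 gives the characterization in [9] together with the bound (2.6). For an individual problem, Lemma 4 requires stability only of the relations on the contact set. It therefore also contains the classical result under Slater's condition. Indeed, if $v<h_0<u$, then $\int(h^*-h_0)\,d\mu>0$ for every nonzero $\mu\in M(K(h^*))$, so there are no such relations.

The dependence on $\delta$ in (2.6) cannot be removed. Let $H$ be the polynomials of degree at most one on $A_1=A_2=[0,1]$, and let $f\in H$ represent the functional $h\mapsto h'(0)$. For the bounds $v_K,u_K$ with $K^-=\{0\}$ and $K^+=\{\delta\}$, the solution is $0$ and the unique multiplier has norm $2/\delta$.

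We turn to consequences of the theorem. The first makes (S) explicit in finite dimensions. We write $|T|$ for the number of points of $T$.

**Corollary 1.** *Let $h_1,\dots,h_r$ be a basis of $H|_{A_1}$, where $1\le r<\infty$. Each of the following is equivalent to the statements of Theorem 2.*

1. *A finite set $T$ is independent whenever $|T\cap W|\le\dim H|_W$ for every open and closed set $W\subseteq A_1$.*
2. *The zeros of $\det(h_j(t_i))$ form an open subset of the space of $r$-tuples of distinct points of $A_1$.*
3. *If $Z$ is the zero set of a nonzero member of $H|_{A_1}$ and $I$ is its interior, then $|Z\setminus I|+\dim H|_I<r$.*

*Proof.* We first note that, in any dimension, (S) implies

$$W=\{t:e_t\in L(S)\}\text{ is open and closed whenever }S\text{ is the support of a relation.} \tag{2.7}$$

The set $W$ is closed because $L(S)$ is finite dimensional. It is a neighborhood of $S$ by stability. A point $t\in W\setminus S$ belongs to the support of a finite relation carried by $S\cup\{t\}$, so it too is interior to $W$.

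(S) ⇒ 1. If $T$ is dependent, it contains a circuit $S$. For the set $W$ in (2.7) we have $\dim H|_W=|S|-1<|T\cap W|$.

1 ⇒ 2. A dependent $r$-tuple has more than $\dim H|_W$ points in some open and closed $W$. All nearby tuples share this property, and so are dependent.

Now suppose that (S) fails. By Lemmas 1 and 7, some finitely supported relation has unstable support. That support is a union of circuits, so some circuit $S$ is unstable. Choose $s_j\to t_0\in S$ with $e_{s_j}\notin L(S)$. We show that 2 and 3 both fail.

The sets $S_j=(S\setminus\{t_0\})\cup\{s_j\}$ are independent. Complete each to an independent set of $r$ points, using points from one fixed independent set of $r$ points. Along a subsequence the added points form the same set $B$. Since $e_{t_0}\in L(S\setminus\{t_0\})$, we have $t_0\notin B$. Thus $S\cup B$ is a dependent set of $r$ distinct points and a limit of independent ones. So 2 fails.

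The evaluations on $S_j\cup B$ form a basis of $L(A_1)$. Fix one $j$ in the subsequence, and consider the members of the dual basis associated with the points of $\{s_j\}\cup B$. Their common zero set is $\{t:e_t\in L(S)\}$. Hence one of them does not vanish on any neighborhood of $t_0$. Its zero set $Z$ contains $S$ and satisfies $t_0\in Z\setminus I$, and

$$r-1=\dim L(Z\setminus\{t_0\})\le\dim L(I)+|Z\setminus I|-1.$$

So 3 fails.

(S) ⇒ 3. Every finite relation carried by $Z$ is carried by $I$. The $e_t$, $t\in Z\setminus I$, are therefore independent modulo $L(I)$, and $|Z\setminus I|+\dim L(I)=\dim L(Z)<r$. ∎

Statement 3 is the condition of W. Li [11] mentioned in the introduction.

As an example, let $A_1\subseteq\mathbb R$ and let $H$ be the splines of degree $m\ge1$ with simple knots $x_1<\dots<x_q$. By the Schoenberg–Whitney theorem [14], real points $t_1<\dots<t_{m+q+1}$ are independent exactly when $t_j<x_j<t_{j+m+1}$ for $1\le j\le q$. A smaller set is independent exactly when it extends to such a set. Independence is therefore preserved by increasing homeomorphisms of $\mathbb R$ that fix the knots. If no knot lies in $A_1$, statement 2 follows, and Theorem 2 applies whether or not $H$ is a Chebyshev space on $A_1$.

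If instead a knot $x$ is an interior point of $A_1$ in $\mathbb R$, take $x$ and $m+1$ points just to its left. These support a relation. The spline $(t-x)_+^m$ vanishes at them but not on a neighborhood of $x$, so (S) fails.

**Corollary 2.** *Let $A_1$ be connected. The statements of Theorem 2 hold if and only if at least one of the following is true.*

1. *$H|_{A_1}$ is a finite-dimensional Chebyshev space, possibly $\{0\}$.*
2. *Every pair $v,u$ satisfying $\mathrm H_5$ and $\mathrm H_6$ satisfies Slater's condition.*

*Proof.* The second statement is equivalent to the absence of relations. If $S$ is the support of a relation, then $v_S,u_S$ violate Slater's condition by (2.1). If there is no relation and $h^*\in F$, Lemma 2 gives $g$ with $\varepsilon g\ge1$ on $K(h^*)$. As in Lemma 4, $v<h^*-\lambda g<u$ for small $\lambda>0$.

Each statement therefore implies (S). Conversely, suppose that (S) holds and a relation exists. By (2.7) and connectedness, $L(S)=L(A_1)$ for the support $S$ of every relation. Thus $r=\dim L(A_1)$ is finite, and every circuit has $r+1$ points. Any $r$ distinct points are then independent. ∎

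In particular, suppose that $A_1$ is an interval and $H$ is finite dimensional. Then the conclusion of [9, Theorem 2] holds for all data only if $H|_{A_1}$ is a Chebyshev space.

The next result identifies the spaces that have the finite reduction property of [9, Corollary 1].

**Corollary 3.** *The following are equivalent.*

1. *For all data satisfying $\mathrm H_4$–$\mathrm H_6$, the solution of $R_{A_1}$ also solves $R_B$ for some finite $B\subseteq A_1$.*
2. *Condition (S) holds and $r=\dim H|_{A_1}$ is finite.*

*In that case one can take $|B|\le r$.*

*Proof.* Under 2, take for $B$ the support of a multiplier with at most $r$ points.

Assume 1. Since (S) holds on finite sets, Theorem 2 applied to $B$ gives a finitely supported multiplier. So (C) holds, and hence (S). If $r=\infty$, choose an independent convergent sequence of points $t_j$. Let $K=K^+$ be its closure. The space $L(K)$ is a countable union of finite-dimensional spaces, whereas the bounded operator $c\mapsto\sum c_je_{t_j}$ on $\ell_1$ has infinite rank. By Baire's theorem, $\xi=\sum c_je_{t_j}\notin L(K)$ for some $c\in\ell_1$. Splitting $c$ into positive and negative parts, we may take $c\ge0$. Let $f\in H$ represent $\xi$. For the bounds $v_K,u_K$ the solution is $0$, and it has no finitely supported multiplier. This is a contradiction. ∎

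Condition (S) also decides whether the solution depends continuously on the bounds.

**Corollary 4.** *Let $H$ be finite dimensional. Let $\mathcal D$ be the set of pairs $(v,u)$ of finite continuous functions satisfying $\mathrm H_5$ and $\mathrm H_6$, with the uniform metric. If (S) holds, then for each $f$ the solution is locally Hölder continuous on $\mathcal D$ with exponent $1/2$. If (S) fails, then for some $f\in H$ it is not continuous on $\mathcal D$.*

*Proof.* Assume (S). Fix $(v_0,u_0)\in\mathcal D$, put $\gamma=\min(u_0-v_0)$, and consider the pairs in $\mathcal D$ within $\gamma/4$ of it. Since $H$ is finite dimensional, these problems have feasible elements of uniformly bounded norm. Their solutions are therefore bounded in $H$ and equicontinuous on $A_1$. If a solution $h$ satisfies $h(s)=u(s)$ and $h(t)=v(t)$, then

$$|h(s)-h(t)|+|u_0(s)-u_0(t)|\ge\gamma/2 .$$

So one $\delta$ serves all these problems in (2.6), and their multipliers can be chosen with norm at most a constant $C$. Let $h,h'$ be the solutions, and $\sigma,\sigma'$ the multipliers, for two such pairs at distance $\beta$. Then

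$$\|h-h'\|^2=\langle f-h,h'-h\rangle+\langle f-h',h-h'\rangle=\int(h'-h)\,d\sigma+\int(h-h')\,d\sigma'\le2C\beta .$$

If (S) fails, Lemmas 1 and 7 give a finitely supported relation with unstable support $S$. Choose $s_j,\eta_j,\eta$ as at (2.3). Here $\|\eta\|=1$, because $H$ is finite dimensional. Take $f\in H_S$ with $\eta(f)>0$, and let $K^\pm$ be disjoint closed neighborhoods of $S^\pm$. For $\theta\ge0$ put

$$u_\theta=\max\{u_K,f-\theta\},\qquad v_\theta=\min\{v_K,f+\theta\}.$$

This is a continuous path in $\mathcal D$, and the solution at $\theta=0$ is $f$. For $\theta>0$ we have $u_\theta=0$ near $S^+$ and $v_\theta=0$ near $S^-$. Every feasible $h$ then lies in $H_S$ and has $h(s_j)\le0$ for large $j$, so $\eta(h)\le0$. The solutions therefore do not tend to $f$ as $\theta\to0$. ∎

For one-sided constraints, only the positive relations matter.

**Corollary 5.** *Conditions* (a) *and* (b) *characterize the solution for all data satisfying $\mathrm H_4$–$\mathrm H_6$ with $v\equiv-\infty$ if and only if every positive relation has stable support.*

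*Proof.* Sufficiency follows from Lemma 4, since the lower contact set is empty. For necessity, apply the proofs of Lemmas 5–7 to a positive relation. Every signed set that occurs has $K^-=\varnothing$, so (Q) is needed only for $v\equiv-1$. Replacing this bound by $-\infty$ does not change $F$ near $0$. It therefore changes neither $N(0)$ nor $K(0)$, and the required cases of (Q) follow as in Theorem 2. ∎

Since the lemmas need only reflexivity, the characterization is not confined to least squares. The last result extends [9, Theorem 3], which treats even integer exponents.

**Theorem 3 (Characterization).** *Let $1<p<\infty$. Replace $L_2$ by $L_p$ in the hypotheses, and replace the objective by $\int_{A_2}w|f-h|^p$. Then Theorem 2 remains true, with the same condition (S), when (2.5) and (2.6) are replaced by*

$$\int_{A_2}w\,|f-h^*|^{p-1}\operatorname{sgn}(f-h^*)\,h=\int_{A_1}h\,d\sigma\quad(h\in H),\qquad\|\sigma\|\le C(\delta)\,\|f-h^*\|^{p-1}.$$

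*Proof.* A unique solution exists by uniform convexity. The integral over $A_2$ defines a functional on $H$ of norm at most $\|f-h^*\|^{p-1}$. Since the objective is convex and differentiable, $h^*\in F$ is the solution exactly when this functional belongs to $N(h^*)$. Moreover, every $\xi\in H^*$ has this form with $h^*=0$ and some $f\in H$: take for $f$ the minimizer over $H$ of $p^{-1}\|f\|^p-\xi(f)$. With these two facts in place of Theorem 1 and the Riesz representation, the proof of Theorem 2 applies unchanged. ∎
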